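# DROPOUT AVERAGING WITH RADEMACHER REGULARIZATION: A CUBIC SAMPLE COMPLEXITY SEPARATION FROM WEIGHT DECAY IN WIDE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhai & Wang (2018) learn neuron-wise dropout rates by minimizing the loss of the mask-averaged network plus a Rademacher bound. We prove that the average over masks can save a polynomial factor in sample size. We give a family of two-class problems in dimension $d$ that their exact objective, with two hidden layers, learns from $\tilde O(d)$ examples. This is optimal up to logarithms. If the average is replaced by weight scaling, or dropout by weight decay, a wide fully connected ReLU network of any fixed depth needs $\tilde\Omega(d^3)$ examples to beat the test loss of the zero predictor by a constant. These statements concern global minimizers. The lower bound covers every regularization weight under the hinge loss, and every weight that is at least inverse polynomial under cross-entropy. Conversely, on any distribution of bounded inputs, an $L$-layer averaged network with regularizer $R$ is matched to constant accuracy by a deterministic network whose $p=2$ regularizer is $O(R^L)$. This exponent is sharp for one and two hidden layers.

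## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) is often explained as a way to average many subnetworks that share their weights. Zhai & Wang (2018) turn this explanation into an objective. Their predictor is the exact average over masks. They bound its Rademacher complexity in terms of the weights and retain rates, and add the bound to the training loss. The aim is a better balance between complexity and representation power.

Two questions remain. First, a smaller complexity bound helps only if the target can still be represented. It is not known whether the average represents anything more cheaply than an ordinary network. Second, the average is expensive, so Zhai & Wang replace each mask by its mean when they update the retain rates. This substitution is called weight scaling, and its statistical cost is unknown.

We answer both questions with three results.

First, we give a task on which an averaged network has regularizer $\tilde O(d^{1/2})$, whereas every accurate weight-scaled network has regularizer $\Omega(d^{3/2})$. The lower bound allows arbitrary depth, width and retain rates. It covers the norms $p\in[2,\infty]$, which include both that Zhai & Wang implement.

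Second, we turn this into a separation between learning rules. On wide networks of fixed depth, global minimizers of the averaged objective learn from $\tilde O(d)$ examples. Those of the weight-scaled objective and of weight decay need $\tilde\Omega(d^3)$ examples to reach a nontrivial test loss, for the regularization weights specified in Theorem 4.1.

Third, we bound the gain from averaging on every distribution of bounded inputs. Against the $p=2$ regularizer, our tasks attain the largest exponent possible with one or two hidden layers.

The mechanism is as follows. Our dropout network retains about one input feature out of many. The outgoing weights of that feature tell the next layer which one it is. A small network processes it, and the average over masks sums the results. A deterministic network must instead carry nearly all the features until it has computed how to combine them. It pays a factor $\sqrt d$ for each layer that carries them.

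Section 2 discusses earlier work. Section 3 compares the regularizer with and without averaging, and Section 4 compares the learning rules. Section 5 concludes. Proofs are in the appendix.

## 2 RELATED WORKS

Gao & Zhou (2016), Zhai & Wang (2018) and Arora et al. (2021) bound the capacity of dropout networks. Such bounds do not show that a competing regularizer needs more data. Helmbold & Long (2015; 2017) show that dropout and weight decay prefer different solutions. Wager et al. (2014) prove faster rates for single-layer dropout under a Poisson topic model. Warde-Farley et al. (2014) and Ma et al. (2017) study the gap between averaging and weight scaling at the *same* weights, whereas our competitors may be retrained and may change depth. Manita et al. (2022) and Yao (2026) study approximation by dropout networks, and Nakhleh & Nowak (2026) study norm-bounded deep networks without dropout.

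The lower bounds we know for weight decay at arbitrary depth come from rotation invariance. They give $\Omega(d)$ examples (Ng, 2004) and $\Omega(d^2)$ examples (Li et al., 2021). The latter uses a quadratic target similar to our simpler task. Our cubic bound exceeds these, and it also applies to learners with adaptive retain rates, which are not rotation invariant.

Closest in method are Ardeshir et al. (2023) and Parkinson et al. (2024). They show that norm-regularized networks with one hidden layer fail when memorizing the sample is cheaper than representing the target. We use this idea, with memorization bounds in the spirit of Bubeck et al. (2020). Our new ingredients are the averaged construction and a representation lower bound that holds at every depth.

We also use the hardness of inner product modulo two for threshold gates (Hajnal et al., 1993; Nisan, 1993) and Maurey's sampling argument (Pisier, 1981). Neyshabur et al. (2015) study when norm-bounded network classes are convex. Golowich et al. (2018) exploit the tendency of Frobenius constraints to force low rank.

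## 3 THE REGULARIZER WITH AND WITHOUT AVERAGING

We use the model of Zhai & Wang with a scalar output. Vectors are rows, $\phi$ is the ReLU, and
$$f^1=(\mathbf r^0\odot\mathbf x)\mathbf W^1,\qquad f^l=(\mathbf r^{l-1}\odot\phi(f^{l-1}))\mathbf W^l,\qquad f(\mathbf x;\mathbf W,\mathbf r)=f^L .$$
The masks $r^l_j\sim\mathrm{Bernoulli}(\theta^l_j)$ are independent. The *averaged* and *weight-scaled* predictors are
$$\bar f(\mathbf x)=\mathbb E_{\mathbf r}f(\mathbf x;\mathbf W,\mathbf r),\qquad \tilde f(\mathbf x)=f(\mathbf x;\mathbf W,\boldsymbol\theta).$$
Ordinary networks and single subnetworks are weight-scaled networks with binary $\boldsymbol\theta$.

Let $\mathbf W^l_j$ be the $j$th column of $\mathbf W^l$, and let $1/p+1/q=1$. Define
$$\Omega_p(\mathbf W,\boldsymbol\theta)=\prod_{l=1}^L\|\boldsymbol\theta^{l-1}\|_1^{1/q}\max_j\|\mathbf W^l_j\|_p,\qquad \Pi(\mathbf W)=\prod_{l=1}^L\|\mathbf W^l\|_F .$$
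On our inputs, the regularizer of Zhai & Wang is a constant multiple of $\sqrt{\log d/n}\;\Omega_p$. Their default is $p=\infty$.

Labels are $y\in\{\pm1\}$, and $\mathsf{Risk}(f)=\mathbb E\,\ell(yf(\mathbf x))$. The loss is either two-class cross-entropy, $\ell(t)=\log(1+e^{-t})$, or the hinge, $\ell(t)=\phi(1-t)$. Both are convex, nonincreasing and 1-Lipschitz, with $0\le\ell(t)\le e^{-t}$. The zero predictor has risk $\ell(0)$.

### 3.1 TWO TASKS

Let $T=2^b$, with $b$ sufficiently large. Draw $\boldsymbol\xi\sim N(0,I_T)$, indexed by $j\in\{0,1\}^b$. Let $c_j$ be $\xi_j/(8b)$ clipped to $[-1/8,1/8]$. Independently draw uniform *address bits* $\mathbf z=(\mathbf u,\mathbf u')$, with $\mathbf u,\mathbf u'\in\{0,1\}^{b\times10b}$. The input is
$$\mathbf x=\Big(\big(\tfrac{1+c_j}{2}\big)_j,\ \mathbf z,\ 1\Big)\in[0,1]^d,\qquad d=T+20b^2+1 .$$
We call the first $T$ coordinates the *signal features*. Put
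$$H_j(\mathbf z)=(-1)^{\sum_a j_a\sum_i u_{ai}u'_{ai}} .$$
For $L\in\{2,3\}$, the task $\mathbb D_L$ has label $y=\operatorname{sign}F_L$, where
$$F_2=\frac{\|\boldsymbol\xi\|^2-T}{\sqrt T},\qquad F_3=\frac1{\sqrt T}\sum_j\sigma_jH_j(\mathbf z)\,\xi_j .$$
Here $\boldsymbol\sigma\in\{\pm1\}^T$ is arbitrary and unknown to the learner. The first task asks whether a point lies outside a sphere. The second is a halfspace whose direction is selected by the address.

### 3.2 THE GAIN FROM AVERAGING

**Theorem 3.1.** *Fix $L\in\{2,3\}$ and $\varepsilon>0$. For large $T$ there is an $L$-layer dropout network, with hidden widths at most $T+3$, such that on $\mathbb D_L$*
$$\mathsf{Risk}(\bar f)\le\varepsilon,\qquad \Omega_\infty\le C_\varepsilon\, b^9\sqrt T .$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $L\in\{2,3\}$, $p\in[2,\infty]$, and let $1\le\kappa\le T/6$ be an integer. On $\mathbb D_L$, every weight-scaled network with at least two layers, of any depth and widths, satisfies*
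$$\mathsf{Risk}(\tilde f)\ \ge\ \ell(0)-C\sqrt{\kappa/T}-C\min\big\{\Omega_p\,\kappa^{-L/2},\ \Pi\,\kappa^{-(L-1)/2}\big\}.$$

Take $\kappa$ to be a small multiple of $T$. Beating the zero predictor by a constant then requires $\Omega_p\gtrsim T^{L/2}$ and $\Pi\gtrsim T^{(L-1)/2}$.

### 3.3 THE LARGEST POSSIBLE GAIN

**Theorem 3.3.** *Let $\bar f$ be an $L$-layer averaged network, $L\ge2$, with $\Omega_\infty=R$. Fix any distribution on $[-1,1]^d$ and $0<\eta\le R$. There is a function $g$ with $\mathbb E(g-\bar f)^2\le\eta^2$ such that each of the following bounds is met by an $L$-layer network that computes $g$ with binary retain rates:*
$$\Omega_2\le C_LR(R/\eta)^{L-1},\qquad \Pi\le C_LR(R/\eta)^{L-2},\qquad \Omega_\infty\le C_LR(R/\eta)^{2L-2}.$$

By Theorems 3.1 and 3.2, the exponents of $R$ in the first two bounds cannot be lowered for $L=2,3$. The function $g$ depends on the distribution. Under uniform approximation, no bound in terms of $R$ and $\eta$ alone is possible.

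**Proposition 3.4.** *On the inputs of Section 3.1, the function $\frac8T\sum_j|c_j|$ is exactly a two-layer averaged network with $\Omega_\infty=O(1)$. Every weight-scaled network with at least two layers that is uniformly within $1/4$ of it has $\Omega_p\ge2\sqrt T$ for all $p\in[2,\infty]$.*

## 4 SAMPLE COMPLEXITY

Given $n$ independent examples, let $\mathsf{Loss}$ be the empirical loss. We compare four objectives, with $\lambda>0$:
$$\begin{aligned}
&\text{averaged:}&&\mathsf{Loss}(\bar f)+\lambda\Omega_\infty,\\
&\text{weight-scaled:}&&\mathsf{Loss}(\tilde f)+\lambda\Omega_p,\\
&\text{sampled:}&&\mathbb E_{\mathbf r}\mathsf{Loss}(f(\cdot;\mathbf W,\mathbf r))+\lambda\Omega_p,\\
&\text{weight decay:}&&\mathsf{Loss}(f(\cdot;\mathbf W,\mathbf 1))+\lambda\textstyle\sum_l\|\mathbf W^l\|_F^2 .
\end{aligned}$$
The first is Equation (2) of Zhai & Wang. The first three are optimized over both $\mathbf W$ and $\boldsymbol\theta$. The sampled learner is tested either by weight scaling or by the expected risk of one fresh mask.

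A *solution* is any parameter value whose objective is within $\lambda$ of the infimum. This includes every global minimizer. An architecture is *wide* if each hidden layer has at least $nb^{10}$ neurons. Put $\Lambda=1$ for the hinge loss and $\Lambda=\log(e+1/\lambda)$ for cross-entropy.

**Theorem 4.1.** *Fix $L\in\{2,3\}$, a depth $L'\ge2$ and $\varepsilon\in(0,1)$. For large $T$ and wide architectures, each of (a)–(c) holds on $\mathbb D_L$ with probability at least $1-\varepsilon$.*

*(a) If $n\ge Tb^{20}$ and $\lambda=\sqrt{\log d/n}$, every $L$-layer solution of the averaged objective has risk at most $\varepsilon$.*

*(b) Simultaneously for all $p\in[2,\infty]$ and all $\lambda$ with $(n+T)\Lambda^2\le T^L/b^{13}$, every $L'$-layer solution of any of the other three objectives has risk at least $\ell(0)-\varepsilon$.*

*(c) If $n\ge T^Lb^{56}$, then for suitable $\lambda$ the $L$-layer solutions of weight decay, and of the weight-scaled objective with $p=2$, have risk at most $\varepsilon$.*

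*Moreover, if $n\le T/10$, no learner attains risk below $\ell(0)/6$ on $\mathbb D_3$ with probability at least $1/2$ for every $\boldsymbol\sigma$.*

| Objective | $\mathbb D_2$ | $\mathbb D_3$ |
|---|---|---|
| Weight decay | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^3)$ |
| Weight-scaled, $p=2$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^3)$ |
| Weight-scaled or sampled, $p\in[2,\infty]$ | $\tilde\Omega(d^2)$ | $\tilde\Omega(d^3)$ |
| Averaged, $p=\infty$ | $\tilde O(d)$ | $\tilde\Theta(d)$ |

Table 1: Examples needed for small constant risk by wide networks at the best fixed depth. For cross-entropy, $\lambda\ge d^{-O(1)}$.

Three remarks describe the scope of the theorem.

i: The averaged and weight-scaled learners with $p=\infty$ have the same parameters and the same regularizer. Their separation is due to the average alone.

ii: The lower bound concerns test loss rather than classification error. It uses width, so it does not cover learners that control capacity by limiting the number of neurons.

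iii: Some restriction on $p$ is necessary. Placing all subnetworks side by side computes $\bar f$ deterministically, with $\Omega_1$ no larger than the original $\Omega_\infty$.

## 5 CONCLUSION

On explicit tasks, averaging over dropout masks improves the balance between complexity and representation power by a polynomial factor. For wide networks this separates the objective of Zhai & Wang from its weight-scaled version and from weight decay.

We do not give an efficient algorithm for the averaged objective. We also leave open the worst-case exponent for $p=\infty$, which lies between $L$ and $2L-1$ when $L=2,3$, and the sharpness of Theorem 3.3 for $L\ge4$. Our proof uses a hardness result for one layer of threshold gates. Comparable results for more layers face known barriers in circuit complexity (Vardi & Shamir, 2020).

## 6 APPENDIX

Unmarked vector norms are Euclidean. The probability that any signal feature is clipped is at most $2Te^{-b^2/2}$, which decays faster than every power of $T$.

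### 6.1 PROOF OF THEOREM 3.1

Give each signal feature retain rate $1/T$, and give the constant feature rate 1. Put $A=\sum_j2r^0_jx_j$, with the sum over signal features. There are three cases.

- If no signal feature is retained, then $A=0$.
- If only feature $j$ is retained, then $A=1+c_j\in[7/8,9/8]$. This has probability $\pi/T$, where $\pi=(1-1/T)^{T-1}\ge1/e$.
- If at least two are retained, then $A\ge7/4$.

**One hidden layer.** Give the address bits rate 0. Let $\psi(t)=\sum_k\beta_k\phi(t-t_k)$ have all its knots in $[3/4,5/4]$ and vanish outside that interval. Use the hidden neurons $\phi(A-t_k)$, with rates $|\beta_k|/\|\boldsymbol\beta\|_\infty$ and output weights $\operatorname{sign}(\beta_k)\|\boldsymbol\beta\|_\infty$. The output is linear in the hidden mask, so
$$\bar f=\frac\pi T\sum_j\psi(1+c_j),\qquad\Omega_\infty\le4\|\boldsymbol\beta\|_1. \tag{1}$$

Let $\psi$ interpolate $(t-1)^2-(8b)^{-2}$ at $T+1$ equally spaced points of $[7/8,9/8]$, and continue linearly to zero at $3/4$ and $5/4$. It has $T+3$ knots. The total variation of its slope is $\|\boldsymbol\beta\|_1=O(1)$. In the absence of clipping,
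$$\bar f=\frac{\pi F_2}{64b^2\sqrt T}+O(T^{-2}).$$

**Two hidden layers.** Give the address bits and all hidden neurons rate 1, and let $K=10b^2+1$. The first hidden layer computes $1$, $A$, $A^+=\phi(A-9/8)$, and the following $K$ nonnegative quantities:
$$S_0=\sum_{j:\sigma_j=-1}2r^0_jx_j,\qquad S_{ai}=\phi\Big(\sum_{j:j_a=1}2r^0_jx_j-2(2-u_{ai}-u'_{ai})\Big).$$
Their sum $S$ lies in $[0,KA]$. The function
$$\tau(t)=-\phi(t+\tfrac14)+2\phi(t+\tfrac18)-2\phi(t-\tfrac18)+\phi(t-\tfrac14)$$
equals $t$ for $|t|\le1/8$ and vanishes for $|t|\ge1/4$. Using $4(K+1)$ neurons in the second hidden layer, output
$$f=\sum_{k=0}^K(-1)^k\,\tau\big(S-kA+A-1-3(K+1)A^+\big).$$

If no signal feature is retained, every argument of $\tau$ is $-1$. If at least two are retained, then $A^+\ge A/3$ and every argument is at most $-1$. In both cases $f=0$.

If only $j$ is retained, then $A^+=0$ and $S=k^*A$, where
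$$k^*=\mathbf 1[\sigma_j=-1]+\sum_{a,i}j_au_{ai}u'_{ai}.$$
The $k$th argument is $(k^*-k)A+c_j$. Only $k=k^*$ contributes, so $f=\sigma_jH_j(\mathbf z)c_j$. Hence, in the absence of clipping,
$$\bar f=\frac\pi T\sum_j\sigma_jH_j(\mathbf z)c_j=\frac{\pi F_3}{8b\sqrt T}.$$
The three factors of $\Omega_\infty$ are $O(K)$, $O(K^2)$ and $O(K)$. Thus $\Omega_\infty=O(b^8)$.

**Risk.** Fix a constant $a\ge1$. In either construction, rescale the output weights so that $\bar f=aF_L+o(1)$ in the absence of clipping. Then $\Omega_\infty=O(ab^9\sqrt T)$. Since $|\bar f|\le\Omega_\infty$, clipping contributes $o(1)$ to the risk. The density of $F_L$ is bounded by an absolute constant, so
$$\mathsf{Risk}(\bar f)\le\mathbb Ee^{-a|F_L|}+o(1)\le C/a+o(1).$$
Take $a$ large. $\square$

### 6.2 PROOF OF THEOREM 3.2

**Lemma 6.1.** *Let $p\in[2,\infty]$ and $\kappa\ge1$, and let $\Gamma$ be either $\Pi$ or $\Omega_p/\sqrt\kappa$. A weight-scaled network with at least two layers can be written as*
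$$\tilde f(\mathbf x)=\Psi\big(\phi(\mathbf x\mathbf V)\mathbf V'\big),$$
*where $\Psi$ is $\Gamma$-Lipschitz and $\|\mathbf V'\|_F\le1$. Moreover, there is a set $I$ of at most $\kappa$ rows whose deletion leaves $\mathbf V$ with Frobenius norm at most 1.*

*Proof.* We may assume $\tilde f\not\equiv0$. For $\Gamma=\Pi$, absorb the retain rates into the weights, which does not increase any Frobenius norm. Normalize the first two matrices by homogeneity, and take $I=\emptyset$.

For the other case, let $\boldsymbol\mu^l=\boldsymbol\theta^l/\|\boldsymbol\theta^l\|_1$, with $\mu=1$ at the output. Define
$$V^l_{ij}=\|\boldsymbol\theta^{l-1}\|_1\sqrt{\mu^{l-1}_i\mu^l_j}\;W^l_{ij}.$$
By homogeneity, the ordinary network with these weights computes $\tilde f(\mathbf x)$ from the input $\sqrt{\boldsymbol\mu^0}\odot\mathbf x$.

Since $p\ge2$ and $\mu^{l-1}_i\le1/\|\boldsymbol\theta^{l-1}\|_1$, Jensen's inequality gives
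$$\sum_i\mu^{l-1}_i(W^l_{ij})^2\le\|\boldsymbol\theta^{l-1}\|_1^{-2/p}\|\mathbf W^l_j\|_p^2 .$$
Therefore $\|\mathbf V^l\|_F\le\|\boldsymbol\theta^{l-1}\|_1^{1/q}\max_j\|\mathbf W^l_j\|_p$, and $\prod_l\|\mathbf V^l\|_F\le\Omega_p$. Take
$$I=\{i:\mu^0_i>1/\kappa\},\qquad \mathbf V=\frac{\operatorname{diag}(\sqrt{\kappa\boldsymbol\mu^0})\,\mathbf V^1}{\|\mathbf V^1\|_F},\qquad\mathbf V'=\frac{\mathbf V^2}{\|\mathbf V^2\|_F},$$
and absorb the remaining layers and scalars into $\Psi$. $\square$

**Lemma 6.2.** *Let $D,D'$ be indicators of halfspaces in $\mathbf z$, with arbitrary real weights and with constant indicators allowed. For $j\ne0$, we have $|\mathbb E_{\mathbf z}[DD'H_j]|\le T^{-4}$.*

*Proof.* Write $D=\mathbf 1[\alpha(\mathbf u)>\alpha'(\mathbf u')]$. Replace the values of $\alpha$ and $\alpha'$ by their joint ranks, which can be written with $K=10b^2+1$ bits. Splitting according to the first bit at which they differ gives
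$$D=\sum_{k=1}^K\mathbf 1[\alpha_{<k}=\alpha'_{<k}]\,\alpha_k(1-\alpha'_k).$$
The equality indicator is $\mathbb E_\zeta[\zeta(\alpha_{<k})\zeta(\alpha'_{<k})]$, where $\zeta$ assigns independent random signs to strings. So $DD'$ is a sum of $K^2$ averages of products $h(\mathbf u)h'(\mathbf u')$ with $|h|,|h'|\le1$.

As a matrix in $(\mathbf u,\mathbf u')$, $H_j$ is the tensor product of an all-ones matrix and a Hadamard matrix of order at least $2^{10b}$. Its spectral norm gives $|\mathbb E[hh'H_j]|\le2^{-5b}$. Finally, $K^2T^{-5}\le T^{-4}$ for large $T$. $\square$

*Proof of Theorem 3.2.* Take either representation from Lemma 6.1. It suffices to prove
$$\mathsf{Risk}(\tilde f)\ge\ell(0)-C\sqrt{\kappa/T}-C\,\Gamma\kappa^{-(L-1)/2}. \tag{2}$$

**Step 1: reduction to a coupling.** Let $g(\boldsymbol\xi,\mathbf z)$ be the network evaluated on unclipped features. We construct $\boldsymbol\xi'$ so that $(\boldsymbol\xi',\mathbf z)$ has the same law as $(\boldsymbol\xi,\mathbf z)$. Its label $y'$ and output $g'$ will satisfy
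$$\Pr(y'\ne-y)\le C\sqrt{\kappa/T},\qquad\mathbb E|g-g'|\le C\,\Gamma\kappa^{-(L-1)/2}. \tag{3}$$
When $y'=-y$, convexity and the Lipschitz property give
$$\ell(yg)+\ell(y'g')\ge2\ell(0)-|g-g'|.$$
Take expectations on the event that $y'=-y$ and neither input is clipped. The loss is nonnegative elsewhere, so (3) implies (2).

**Step 2: removing a small subspace.** Let $\mathbf B$ consist of the $T$ signal rows of $\mathbf V/(16b)$, with the rows in $I$ set to zero. Then $\|\mathbf B\|_F\le1$. Moving $\boldsymbol\xi$ by a vector $\mathbf w$ that vanishes on $I$ moves the first pre-activations by $\mathbf w\mathbf B$.

Let $\mathbf D(\boldsymbol\xi,\mathbf z)$ be the diagonal matrix whose entry $D_t$ indicates that first-layer neuron $t$ is active. The matrix
$$\mathbf Q=\mathbb E[\mathbf D\mathbf V'\mathbf V'^\top\mathbf D]$$
is positive semidefinite with trace at most 1. Let $U\subset\mathbb R^T$ be spanned by:

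- the signal coordinate vectors in $I$;
- the top $\kappa$ eigenvectors of $\mathbf B\mathbf B^\top$;
- the vectors $\mathbf q\mathbf B^\top$, for the top $\kappa$ eigenvectors $\mathbf q$ of $\mathbf Q$ (all of them, if there are fewer).

Then $\dim U\le3\kappa$. The remaining eigenvalues of both matrices are at most $1/\kappa$. If $\mathbf w\perp U$, then $\mathbf w\mathbf B$ is orthogonal to the chosen eigenvectors of $\mathbf Q$, and so
$$\|\mathbf w\mathbf B\|^2\le\|\mathbf w\|^2/\kappa,\qquad\mathbf w\mathbf B\mathbf Q\mathbf B^\top\mathbf w^\top\le\|\mathbf w\|^2/\kappa^2. \tag{4}$$
Let $\mathbf P$ be the orthogonal projection onto $U^\perp$.

**Step 3: the coupling for $\mathbb D_2$.** Let $\rho=\|\boldsymbol\xi\mathbf P\|$. Then $\rho^2$ is chi-squared with $\nu\ge T/2$ degrees of freedom. If $\rho$ is at quantile $t$ of its law, let $\rho'$ be at quantile $1-t$. Obtain $\boldsymbol\xi'$ by rescaling the component $\boldsymbol\xi\mathbf P$ to length $\rho'$. This preserves the Gaussian law.

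Since $\operatorname{Var}\rho\le1$, the first bound in (4) gives
$$\mathbb E|g-g'|\le\Gamma\kappa^{-1/2}\,\mathbb E|\rho-\rho'|\le2\Gamma\kappa^{-1/2}.$$

The median $m$ of $\rho^2$ satisfies $|m-\nu|\le1$ (Chen & Rubin, 1986). Write $\|\boldsymbol\xi\|^2-T=(\rho^2-m)+\Delta$. The variable $\Delta$ is independent of $\rho$, is unchanged by the coupling, and satisfies $\mathbb E|\Delta|\le\sqrt{6\kappa}+1$.

The numbers $\rho^2-m$ and $\rho'^2-m$ have opposite signs. The labels are therefore opposite unless one of these numbers has absolute value at most $|\Delta|$. The density of $\rho^2$ is $O(T^{-1/2})$, so this has probability $O(\sqrt{\kappa/T})$. This proves (3) for $L=2$.

**Step 4: the coupling for $\mathbb D_3$.** Define
$$\mathbf v=T^{-1/2}\big(\sigma_jH_j(\mathbf z)\big)_j,\qquad\mathbf w=\mathbf v\mathbf P.$$
Then $\|\mathbf v\|=1$ and $y=\operatorname{sign}\langle\boldsymbol\xi,\mathbf v\rangle$. If $\|\mathbf w\|\ge1/2$, let $\boldsymbol\xi'$ be the reflection of $\boldsymbol\xi$ in $\mathbf w^\perp$. Otherwise let $\boldsymbol\xi'=\boldsymbol\xi$. For each $\mathbf z$ this preserves the Gaussian law.

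In the first case, $-y'=\operatorname{sign}\langle\boldsymbol\xi,2\mathbf w-\mathbf v\rangle$. The angle between the unit vectors $\mathbf v$ and $2\mathbf w-\mathbf v$ is $2\arcsin\|\mathbf v-\mathbf w\|$. In the second case, $\|\mathbf v-\mathbf w\|>1/2$. In both cases,
$$\Pr(y'\ne-y\mid\mathbf z)\le2\|\mathbf v-\mathbf w\|.$$
Since $H_jH_{j'}=H_{j\oplus j'}$, Lemma 6.2 with constant indicators gives
$$\mathbb E\|\mathbf v-\mathbf w\|^2\le3\kappa/T+T^{-3}.$$
This proves the first part of (3).

For the second part, let $\mathbf a_t$ be column $t$ of $\mathbf P\mathbf B$, and let $\mathbf V'_t$ be row $t$ of $\mathbf V'$. Expanding the square gives
$$\mathbb E\|\mathbf w\mathbf B\mathbf D\mathbf V'\|^2=\frac1T\sum_{t,t'}\langle\mathbf V'_t,\mathbf V'_{t'}\rangle\sum_{j,j'}\sigma_j\sigma_{j'}\,a_{tj}a_{t'j'}\,\mathbb E[D_tD_{t'}H_{j\oplus j'}].$$
The terms with $j=j'$ sum to $T^{-1}\operatorname{tr}(\mathbf P\mathbf B\mathbf Q\mathbf B^\top\mathbf P)$, which is at most $\kappa^{-2}$ by (4).

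For fixed $\boldsymbol\xi$, each $D_t$ is the indicator of a halfspace in $\mathbf z$. By Lemma 6.2 and $\|\mathbf a_t\|_1\le\sqrt T\|\mathbf a_t\|$, the terms with $j\ne j'$ contribute at most
$$T^{-4}\Big(\sum_t\|\mathbf V'_t\|\,\|\mathbf a_t\|\Big)^2\le T^{-4}.$$
Hence
$$\mathbb E\|\mathbf w\mathbf B\mathbf D\mathbf V'\|^2\le2\kappa^{-2}. \tag{5}$$

Fix $\mathbf z$ with $\|\mathbf w\|\ge1/2$, and fix the component of $\boldsymbol\xi$ orthogonal to $\mathbf w$. Then $g=h(s)$ and $g'=h(-s)$, where $s$ is standard normal and $h$ is Lipschitz. Almost everywhere,
$$|dh/ds|\le2\Gamma\|\mathbf w\mathbf B\mathbf D\mathbf V'\|.$$
The Gaussian Poincaré inequality gives
$$\mathbb E\big(h(s)-h(-s)\big)^2\le4\operatorname{Var}h\le4\,\mathbb E(dh/ds)^2.$$
Averaging and applying (5), we obtain $\mathbb E(g-g')^2\le32\,\Gamma^2\kappa^{-2}$. This proves (3) for $L=3$. $\square$

### 6.3 PROOFS OF THEOREM 3.3 AND PROPOSITION 3.4

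*Proof of Theorem 3.3.* Constants here depend only on $L$. For $l=1,\dots,L$, put
$$B_l=\|\mathbf W^l\|_{\max},\quad s_l=\|\boldsymbol\theta^{l-1}\|_1,\quad m_l=\|\mathbf r^{l-1}\|_1,\quad\pi_l=\Pr(m_l\ge1)\le\min(1,s_l).$$
Let $\bar\pi=\prod_l\pi_l$, and let $\mathbb E'$ denote expectation given that every $m_l\ge1$. The layers remain independent under $\mathbb E'$. An empty layer makes the output zero, so $\bar f=\bar\pi\,\mathbb E'f$. Also,
$$\mathbb E'm_l=s_l/\pi_l,\qquad\mathbb E'm_l^2\le(s_l^2+s_l)/\pi_l\le2(s_l/\pi_l)^2.$$
Put $Z=\prod_lB_lm_l$ and $Y=\prod_lB_l\sqrt{m_l}$. Then $|f|\le Z$ and $\bar\pi^2\,\mathbb E'Z^2\le2^LR^2$.

Draw $M=\lceil CR^2/\eta^2\rceil$ independent masks from the conditional law, and let
$$g=\frac{\bar\pi}M\sum_{a=1}^Mf(\cdot;\mathbf W,\mathbf r^{(a)}).$$
Its expected squared error is at most $2^LR^2/M$. By Markov's inequality and a union bound, some draw has squared error at most $\eta^2$ and satisfies
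$$\sum_am_l^{(a)}\le CM\frac{s_l}{\pi_l}\ \ (\text{all }l),\qquad\sum_aY_a^2\le CM\prod_l\frac{B_l^2s_l}{\pi_l},\qquad\bar\pi^2\sum_aZ_a^2\le CMR^2 .$$
Place these subnetworks side by side on a common input. Give rate 1 to the units they use and rate 0 to all others. We consider three scalings.

- With the original hidden weights, $\Omega_\infty\le\frac{\bar\pi}M\prod_l(B_l\,CMs_l/\pi_l)\le CM^{L-1}R$.
- Divide each layer $l<L$ of copy $a$ by $B_l\sqrt{m_l^{(a)}}$, and compensate at the output. Hidden columns have norm at most 1, and output block $a$ has norm at most $\bar\pi Y_a/M$. Thus $\Omega_2^2\le\prod_l(CMs_l/\pi_l)\cdot\bar\pi^2M^{-2}\sum_aY_a^2\le CM^{L-1}R^2$.
- Divide instead by $B_l\sqrt{m_l^{(a)}m_{l+1}^{(a)}}$. Each hidden matrix then has Frobenius norm at most $\sqrt M$, and output block $a$ has norm at most $\bar\pi Z_a/M$. Thus $\Pi^2\le CM^{L-2}R^2$.

Substituting $M=O(R^2/\eta^2)$ gives the three bounds. $\square$

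*Proof of Proposition 3.4.* For the construction, apply (1) with $\psi(1+c)=8|c|/\pi$ for $|c|\le1/8$, continued linearly to zero at $3/4$ and $5/4$.

For the lower bound, apply Lemma 6.1 with $\kappa=T/4$ and $\Gamma=\Omega_p/\sqrt\kappa$. Let $\mathbf h$ have random signs on the signal coordinates outside $I$, and zeros elsewhere. Then $\mathbb E\|\mathbf h\mathbf V\|^2\le1$, so we can fix $\mathbf h$ with $\|\mathbf h\mathbf V\|\le1$.

Change every $c_j$ from $0$ to $h_j/8$. The target changes by at least $3/4$, so the network must change by at least $1/4$. It changes by at most $\Gamma/16$. Hence $\Gamma\ge4$, which gives $\Omega_p\ge2\sqrt T$. $\square$

### 6.4 THE COST OF MEMORIZATION

**Lemma 6.3.** *Let $n\le T^3$. With probability $1-o(1)$, every wide $L'$-layer architecture, $L'\ge2$, contains the following two networks, each with $y_if(\mathbf x_i)\ge1$ for all $i$:*

*(a) one with binary retain rates and $\Omega_p\le C2^{L'}b^6\sqrt n$ for all $p$;*

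*(b) one without dropout and with $\Pi\le C2^{L'}b^5\sqrt{1+n/T}$.*

*Proof.* It suffices to construct two-layer networks. To add layers, carry $\phi(f)$ and $\phi(-f)$ forward and subtract them at the end. This costs a factor at most $2^{L'}$. Unused weights are zero, as are the unused rates in (a).

Let $N=20b^2$. For $S\subset[N]$, let $z_S$ be the sum of the address bits in $S$, and let $\chi_S=(-1)^{z_S}$. The function
$$\omega(t)=-\tfrac12+\phi(t+\tfrac12)+2\sum_{k=1}^N(-1)^k\phi(t-k+\tfrac12)$$
satisfies
$$\omega(z_S+t)=\chi_S(\mathbf z)\,t\qquad\text{for }|t|\le\tfrac12. \tag{6}$$
With probability $1-o(1)$, the sample addresses are distinct. For uniform $S$, we then have
$$\mathbb E_S[\chi_S(\mathbf z_i)\chi_S(\mathbf z_{i'})]=\mathbf 1[i=i']. \tag{7}$$

(a) Let $\alpha_S=\sum_iy_i\chi_S(\mathbf z_i)$. By (7), the function $\mathbb E_S[\alpha_S\chi_S]$ interpolates the labels, and $\mathbb E_S|\alpha_S|\le\sqrt n$.

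By (6) with $t=1/2$, this function is a combination of neurons whose coefficients have total absolute value $G=O(b^2\sqrt n)$. These neurons read only the address and the constant feature. Their weights and activations are $O(b^2)$.

Sample $M$ of them with probabilities proportional to the absolute coefficients, and give them output weights $\pm2G/M$. By Hoeffding's inequality and a union bound, some draw with $M=O(G^2b^4\log(4n))=O(nb^9)$ has margin at least 1 on every example.

A layer with $m$ retained inputs and weights bounded by $B$ contributes at most $m^{1/q}m^{1/p}B=mB$ to $\Omega_p$. Hence $\Omega_p=O(b^4G)=O(b^6\sqrt n)$.

(b) Define
$$\mathbf w_S=\sum_iy_i\chi_S(\mathbf z_i)\,\boldsymbol\xi_i/\|\boldsymbol\xi_i\|^2,$$
and let $\mathbf w_S^{(i)}$ omit the $i$th term. With probability $1-o(1)$, no sample feature is clipped, and for all $i$ and $S$,
$$\|\boldsymbol\xi_i\|^2\ge T/2,\qquad|\langle\boldsymbol\xi_i,\mathbf 1\rangle|\le b\sqrt T,\qquad|\langle\mathbf w_S^{(i)},\boldsymbol\xi_i\rangle|\le6b\|\mathbf w_S^{(i)}\|.$$
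For the last bound, note that $\mathbf w_S^{(i)}$ is independent of $\boldsymbol\xi_i$. Its total failure probability is therefore at most $2n\,2^{20b^2}e^{-18b^2}=o(1)$.

By (7), $\mathbb E_S\|\mathbf w_S\|^2\le2n/T$ and $\mathbb E_S\langle\mathbf w_S,\mathbf 1\rangle^2\le4b^2n/T$. Consequently
$$G_S=1+\|\mathbf w_S\|+|\langle\mathbf w_S,\mathbf 1\rangle|+\max_i|\langle\mathbf w_S,\boldsymbol\xi_i\rangle|$$
satisfies $\mathbb E_SG_S=O(b\sqrt{1+n/T})$. By (6) and (7), the function
$$\mathbb E_S\Big[2G_S\,\omega\Big(z_S+\frac{\langle\mathbf w_S,\boldsymbol\xi\rangle}{2G_S}\Big)\Big]$$
interpolates the labels.

After substituting $\xi_j=16b(x_j-\frac12)$, every neuron has an incoming weight vector of norm $O(b^2)$. Normalize these vectors to length 1. The output coefficients $\beta_k$ then satisfy $\sum_k|\beta_k|=O(b^5\sqrt{1+n/T})$.

By Carathéodory's theorem in $\mathbb R^n$, at most $n+1$ neurons give the same sample values with no larger coefficient sum. Placing a factor $\sqrt{|\beta_k|}$ on each side of neuron $k$ gives $\Pi=\sum_k|\beta_k|$. $\square$

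### 6.5 PROOF OF THEOREM 4.1

We use two published bounds for ordinary $L$-layer ReLU networks of any width on $[-1,1]^d$.

- The class $\mathcal N$ in which every column has $\ell_1$ norm at most 1 has Rademacher complexity at most $C_L\sqrt{\log d/n}$ (Bartlett & Mendelson, 2002; Golowich et al., 2018).
- The class with $\Pi\le1$ has Rademacher complexity at most $C_L\sqrt{d/n}$ (Golowich et al., 2018).

Hölder's inequality gives $\|\boldsymbol\theta^{l-1}\odot\mathbf W^l_j\|_1\le\|\boldsymbol\theta^{l-1}\|_1^{1/q}\|\mathbf W^l_j\|_p$. So $\tilde f\in\Omega_p(\mathbf W,\boldsymbol\theta)\,\mathcal N$, and the same holds with a mask in place of $\boldsymbol\theta$. Independence and Jensen's inequality give
$$\mathbb E_{\mathbf r}\,\Omega_p(\mathbf W,\mathbf r)\le\Omega_p(\mathbf W,\boldsymbol\theta). \tag{8}$$
Thus $\bar f\in\Omega_p\operatorname{conv}\mathcal N$. Symmetrization and contraction now give, for either predictor and jointly over weights and rates,
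$$\mathbb E\sup_{\Omega_p\le R}(\mathsf{Risk}-\mathsf{Loss})\le C_LR\sqrt{\log d/n}. \tag{9}$$
The supremum is nonnegative because the class contains zero.

**Part (a).** Fix a small $\delta>0$. Theorem 3.1 supplies a reference network with risk at most $\delta^4$ and regularizer $R_0\le C_\delta b^9\sqrt T$. The assumption on $n$ gives $\lambda(R_0+1)\le\delta^2$ for large $T$.

By Markov's inequality, the reference has empirical loss at most $\delta^2$ with probability at least $1-\delta^2$. On this event every solution has $\mathsf{Loss}\le2\delta^2$ and $\Omega_\infty\le2\delta^2/\lambda$. By (9) and Markov's inequality, the generalization gap over this ball is at most $C\delta$ with probability at least $1-\delta$. Choose $\delta$ small in terms of $\varepsilon$.

**Part (b).** Work on the event of Lemma 6.3. Multiply the output of the appropriate memorizing network by $\Lambda$. Its empirical loss is then at most $\ell(\Lambda)\le\lambda$. Its rates are binary, so its sampled and weight-scaled objectives agree. Comparing objectives shows that the penalty of any solution exceeds the penalty of this network by at most 2.

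For the weight-scaled and sampled objectives, it follows that
$$\Omega_p\le2+C2^{L'}\Lambda b^6\sqrt n=o(T^{L/2}).$$

For weight decay, let $G=C2^{L'}\Lambda b^5\sqrt{1+n/T}\ge1$. After its layers are balanced, the memorizing network has penalty at most $L'G^{2/L'}$. A solution therefore has penalty at most $(L'+2)G^{2/L'}$. The arithmetic–geometric mean inequality gives
$$\Pi\le(1+2/L')^{L'/2}G\le eG=o(T^{(L-1)/2}).$$

Apply Theorem 3.2 with $\kappa=\lfloor c\,\varepsilon^2T\rfloor$, for a small absolute constant $c$. If the learner is tested with a fresh mask, apply the theorem to each mask and average using (8).

**Part (c).** Apply Theorem 3.3, with $\eta=\delta^4/2$, to a network from Theorem 3.1 of risk at most $\delta^4/2$. The loss is 1-Lipschitz, so this gives a deterministic reference of risk at most $\delta^4$. Its width is $O(b^{18}T^2)$, so it fits in the architecture. It has parameterizations with
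$$\Omega_2\le C_\delta b^{27}T^{L/2},\qquad\Pi\le\Pi_0=C_\delta b^{18}T^{(L-1)/2}.$$

For the weight-scaled objective with $p=2$, repeat the argument of (a) with $\lambda=\sqrt{\log d/n}$.

For weight decay, take $\lambda=\delta^2/(1+L\Pi_0^{2/L})$. With probability at least $1-\delta^2$, every solution has $\mathsf{Loss}\le2\delta^2$ and $\Pi\le C\Pi_0$. The expected generalization gap over this class is $O(\Pi_0\sqrt{d/n})=o(1)$. Markov's inequality completes the proof of (c).

**The bound for arbitrary learners.** Greedy selection and Hoeffding's inequality give at least $e^{T/8}$ sign vectors with pairwise inner products at most $T/2$. For any two of them and any address, the corresponding halfspaces have normals at an angle of at least $60^\circ$. Their labels therefore disagree with probability at least $1/3$.

Risk below $\ell(0)/6$ implies classification error below $1/6$. So one predictor succeeds for at most one of these sign vectors.

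Condition on all $(\boldsymbol\xi_i,\mathbf z_i)$ and on the learner's randomness. There are then at most $2^n$ possible outputs. The success probability, averaged over the chosen sign vectors, is at most $2^ne^{-T/8}$. This tends to zero when $n\le T/10$. $\square$
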